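# How Rarely Can a Convex Loss Hallucinate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Hu, Zhang, Song and Liu showed that the minimizer of the quadratic loss can miss every mode of a latent mixture, and they left other losses open. We determine how much a different convex loss can help. For $N$ modes in high dimension, the best convex loss with condition number $\kappa$ hallucinates with probability $\Theta\big((\log N/\log \kappa N)^2\big)$, even when the loss may be random. For large $N$ and $\log\kappa\gg\log N$, this probability is asymptotic to

$$\left(\frac{\pi\log N}{3\log\kappa}\right)^2 .$$

In every dimension $d\ge2$, the condition number needed for a small hallucination probability $\varepsilon$ satisfies $\log\kappa=\Theta\big(\min\{\varepsilon^{-1/2}\log N,\ \log(Nd/\varepsilon)\}\big)$.

## 1 Introduction

An estimator can minimize its loss and still return an output that no plausible cause would produce. Liu et al. [1] call this *$\delta$-hallucination*. They show that it affects the conditional mean, which is optimal for the quadratic loss. When the means of the $N$ latent states are independent, they bound its probability from below by a product of $N$ factors [1, Theorem 6.1]. For scalar Gaussian means this product is at most $3^{-N}$.

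The conditional mean is an easy case, because averaging moves it off the modes. Other convex losses behave differently. On the line, for example, the absolute loss always has a minimizer in the support. To decide whether hallucination is forced by convex loss minimization, one needs a lower bound for all convex losses and a loss that attains it.

We supply both. The governing parameter is the *condition number* $\kappa$ of the loss, the ratio between its largest and smallest penalty per unit of error. The loss may be asymmetric, may depend on the location of the target, and may be drawn at random.

**Contributions.**

- **A Lower Bound for All Convex Losses.** With independent Gaussian means in dimension $d\gtrsim\kappa^2\log\kappa N$, every such loss hallucinates with probability $\Omega\big((\log N/\log\kappa N)^2\big)$. This bound increases with $N$. It also covers near-optimal estimators and noisy states.
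- **A Matching Construction.** A geometric median with heavy-tailed random weights attains this rate. The leading constants match for $N=3$ and for $N\to\infty$.
- **The Cost in Every Dimension.** For all $d\ge2$ and $N\ge3$, we determine the logarithm of the required condition number up to absolute constants. On the line, a bounded condition number removes hallucination entirely.

**Organization.** Section 4 defines the minimax rate. Section 5 gives the constructions and Section 6 the lower bounds. Section 7 combines them. All proofs are in the appendices.

## 2 Related Work

Most lower bounds on hallucination come from limited information or from constraints on the model. They rest on calibration and unseen facts [2, 3], limited memory [4], ill-posed inverse problems [5], or smooth generators [6]. As in [1], we assume that the target distribution is known and that the estimator is unconstrained.

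Property elicitation asks which statistics can minimize an expected loss. The mode of a density cannot [7]. The work closest to ours after [1] is by Nueve et al. [8]. They embed finitely many labels as the vertices of a low-dimensional polytope and show that the induced square loss can select a label of probability zero. That is an existence result for one family of losses. We know of no earlier bound on the probability of hallucination that holds over all convex losses of a given condition number.

Location theory asks when a geometric median coincides with a data point. Witzgall [9] showed that a majority of the weight suffices, and Kuhn [10] gives the exact test. Drezner and Simchi-Levi [11] found that the probability is about $1/n$ for $n$ equally weighted uniform points in a disk.

We borrow several ideas. Our random weights are a form of the Gumbel-max trick [12], and their analysis uses a known Poisson–Dirichlet identity (see [13]). Generation by a random quantile loss appears in [14]. Strongly anisotropic costs are used to order coordinates in [15]. Our reduction from convex losses to weighted distances adapts Milman's proof of Dvoretzky's theorem [16]. The sharp constant comes from Passare's area-preserving map between the side lengths and the angles of a triangle [17].

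## 3 Preliminaries

**Notation.** The norm is Euclidean, $e_1,e_2,\dots$ are the standard basis vectors, and logarithms are natural. We write $\log\kappa N$ for $\log(\kappa N)$. Constants $c,C>0$ are absolute unless stated otherwise.

**Latent States.** Fix an input $X$ with random target $A(X)\in\mathbb R^d$. A latent variable takes the state $Z_i$ with probability $p_i>0$. In that state the target $A(X;Z_i)$ has mass function or density $f_i$.

**Definition 3.1 ($\delta$-Hallucination [1, Definition 4.2]).** An output $a$ *$\delta$-hallucinates* if $f_i(a)\le\delta$ for all $i$.

**Convex Losses.** The risk of a loss $\ell$ is $F(a)=\mathbb E\,\ell(a,A(X))$. An optimal estimator returns a minimizer of $F$.

**Definition 3.2 (Condition Number).** A Borel function $\ell$ on $\mathbb R^d\times\mathbb R^d$ is a *$\kappa$-conditioned loss* if it is convex in its first argument and

$$\|a-y\|\le\ell(a,y)\le\kappa\|a-y\|\qquad\text{for all }a,y .$$

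By convexity, every subgradient $g$ of $\ell(\cdot,y)$ at $a$ satisfies

$$\|g\|\le\kappa,\qquad \langle g,a-y\rangle\ge\|a-y\|. \tag{3.1}$$

**Remark 3.1.** Definition 3.2 forces a kink at $a=y$, and some kink is necessary. Suppose that each $\ell(\cdot,y)$ is convex, differentiable, and uniquely minimized at $y$. For a two-point target, the risk then decreases as we move from either point toward the other, so neither point is optimal.

## 4 The Minimax Hallucination Rate

A *point mixture* is a target with $A(X;Z_i)=\mu_i$, where the modes $\mu_i$ are pairwise at distance at least $1$. The separation only fixes the unit of length. For any $\delta\in(0,1)$, an output $\delta$-hallucinates exactly when it is not a mode.

A *random loss* is a jointly measurable family $\ell_\omega$ of $\kappa$-conditioned losses, where the law of $\omega$ does not depend on the target. This models a generator that receives noise $\omega$ and is trained with the loss $\ell_\omega$.

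**Definition 4.1 (Minimax Hallucination Rate).** Let

$$H(N,d,\kappa)=\inf_{\text{random losses}}\ \sup_{\text{point mixtures}}\ \Pr_\omega\big[\text{no minimizer of the risk is a mode}\big],$$

where the mixtures have at most $N$ modes in $\mathbb R^d$. Let $\kappa^*(N,d,\varepsilon)=\inf\{\kappa\ge1:H(N,d,\kappa)\le\varepsilon\}$.

Restricting a loss to a subspace shows that $H$ is nondecreasing in $d$. Our constructions succeed by producing a mode $\mu_i$ and a number $m>0$ such that

$$F(a)\ge F(\mu_i)+m\|a-\mu_i\|\qquad\text{for all }a. \tag{4.1}$$

The minimizer is then unique, so none of our results depends on how ties are broken.

**Key Insight.** On a random configuration in high dimension, a convex loss can do no better than a weighted distance $w(y)\|a-y\|$. When the three largest weights are comparable, the minimizer lies off the modes. To handle every number of modes up to $N$, the loss must spread about $\log N$ scales of probability over a range of length $\log\kappa$ in $\log w$. A near tie between two weights then has probability about $\log N/\log\kappa$, and a three-way near tie has about the square of that probability.

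**Remark 4.1.** Each lower bound below uses a prior on mixtures that does not depend on the loss. Conversely, for any fixed prior, Fubini's theorem turns each construction into a deterministic loss with the same bound.

## 5 Convex Losses That Rarely Hallucinate

**Random Weights.** The first construction is $\ell_\omega(a,y)=w_\omega(y)\|a-y\|$, with independent weights on the cells of a grid. Its guarantee does not depend on the dimension.

**Theorem 5.1 (Random Weights).** Let $N\ge3$, $d\ge1$, $\eta\in(0,1)$ and $b=2N/\eta$. For $\kappa>b\log b$, put $\alpha=\log(b\log b)/\log\kappa$. Then

$$\text{(a)}\quad H(N,d,\kappa)\le\frac1{1-\eta}\Big(1-\frac{\sin\pi\alpha}{\pi\alpha}\Big),\qquad\qquad \text{(b)}\quad H(N,d,\kappa)\le\frac{1+o(1)}{1-\eta}\cdot\frac{\pi^2\alpha^2}{9}.$$

The term $o(1)$ depends only on $\alpha$ and vanishes as $\alpha\to0$. Moreover, for every $\kappa>1$,

$$\text{(c)}\quad H(3,d,\kappa)\le\frac{\pi^2}{3\log^2\kappa}.$$

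*Proof.* See Appendix B.1. ∎

**A Random Direction.** When $\kappa$ is large compared with $N\sqrt d$, the loss can instead imitate a one-dimensional quantile loss.

**Theorem 5.2 (Random Direction).** For all $N,d,\kappa$, we have $H(N,d,\kappa)\le6N\sqrt d/\kappa$. If $\kappa>3$, then $H(N,1,\kappa)=0$.

*Proof.* See Appendix B.2. ∎

Both constructions tolerate a small amount of noise.

**Proposition 5.3 (Gaussian States).** Fix $\delta>0$ and a point mixture, and replace each state by $\mathcal N(\mu_i,\sigma^2I)$. For the losses constructed in Theorems 5.1 and 5.2, the same bounds hold for

$$\limsup_{\sigma\to0}\ \Pr_\omega[\text{some minimizer of the risk }\delta\text{-hallucinates}].$$

*Proof.* See Appendix B.3. ∎

## 6 Hallucination Lower Bounds for Every Convex Loss

**High Dimension.** Our main lower bound allows a wider class of losses and states.

**Assumption 6.1.**

1. The loss is Borel, is convex in $a$, and satisfies $\max\{0,\|a-y\|-\frac14\}\le\ell(a,y)\le\kappa\|a-y\|$.
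2. The state $A(X;Z_i)$ is distributed as $\mu_i+\xi$, where $\mathbb E\|\xi\|\le r$. The mass function or density of $\xi$ is at most $\delta$ outside the closed ball of radius $r$ about $0$.

The first condition admits smooth losses. For example, the Huber loss that equals $\|a-y\|^2$ up to distance $3$ satisfies it with $\kappa=6$. The second condition includes point states, with $r=0$.

We draw the number of states $n\le N$, their probabilities $p$, and a center $\mu_0$ from a prior. Given these, the means $\mu_i$ are independent with law $\mathcal N(\mu_0,I/d)$. They are thus conditionally independent with a common expectation, as in [1, Assumption 6.1].

Let $\mathcal E_c$ be the event that the means are pairwise at least $1$ apart and every $a$ with $F(a)\le(1+c)\min F$ $\delta$-hallucinates.

**Theorem 6.1 (Lower Bound in High Dimension).** Let $N\ge3$, $\kappa\ge1$, $d\ge C\kappa^2\log\kappa N$ and $r\le c/\kappa$. In each case below there is a single prior under which the bound holds for all losses and states satisfying Assumption 6.1.

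- (a) $\Pr[\mathcal E_c]\ge c\,(\log N/\log\kappa N)^2$.
- (b) $\Pr[\mathcal E_c]\ge(1-\tau)\big(\frac{\pi\log N}{3\log\kappa}\big)^2$, if $N\ge C$ and $\kappa\ge N^C$.
- (c) $\Pr[\mathcal E_c]\ge(1-\tau)\frac{\pi^2}{3\log^2\kappa}$, if $N=3$ and $\kappa\ge C$.
- (d) $\Pr[\mathcal E_c]\ge1-\tau$, if $N\ge20\kappa$.

In (a) the constants $c,C$ are absolute. In (b)–(d), $\tau\in(0,1)$ is arbitrary and $c,C$ depend only on $\tau$.

*Proof.* See Appendix B.4. ∎

**Low Dimension.** Two obstructions are already present in the plane.

**Theorem 6.2 (Lower Bounds in Every Dimension).** For $d\ge2$, $N\ge3$ and $\kappa\ge1$,

$$\text{(a)}\quad H(N,d,\kappa)\ge1-\frac{5000\,\kappa^4}{N},\qquad\qquad\text{(b)}\quad H(N,d,\kappa)\ge10^{-7}\kappa^{-10}.$$

*Proof.* See Appendix B.5. ∎

## 7 The Optimal Rate

**Theorem 7.1 (Optimal Rate in High Dimension).** For $N\ge3$, $\kappa\ge1$ and $d\ge C\kappa^2\log\kappa N$,

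$$c\Big(\frac{\log N}{\log\kappa N}\Big)^2\le H(N,d,\kappa)\le C\Big(\frac{\log N}{\log\kappa N}\Big)^2 .$$

Along any sequence with $d/(\kappa^2\log\kappa N)\to\infty$, the following hold.

- (a) If $N\to\infty$ and $\log\kappa/\log N\to\infty$, then $H\sim\big(\frac{\pi\log N}{3\log\kappa}\big)^2$.
- (b) If $N=3$ and $\kappa\to\infty$, then $H\sim\frac{\pi^2}{3\log^2\kappa}$.
- (c) If $\kappa=N^\beta$ with $\beta>0$ fixed and $N\to\infty$, then $H\to1$ for $\beta<1$, and $\limsup H<1$ for $\beta>1$.

**Theorem 7.2 (Required Condition Number).** There is an absolute $\varepsilon_0>0$ such that, uniformly over $N\ge3$, $d\ge2$ and $0<\varepsilon\le\varepsilon_0$,

$$\log\kappa^*(N,d,\varepsilon)=\Theta\Big(\min\Big\{\frac{\log N}{\sqrt\varepsilon},\ \log\frac{Nd}{\varepsilon}\Big\}\Big).$$

*Proof.* Both theorems are proved in Appendix B.6. ∎

**Remark 7.1.** For fixed $N$, the dimension requirement in Theorem 7.1 is optimal up to logarithmic factors. If $d\le\kappa^2/\log^5\kappa$, then Theorem 5.2 gives $H=o(1/\log^2\kappa)$.

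## 8 Conclusion

The obstruction found in [1] persists for every convex loss of finite condition number in every dimension above one. In high dimension, the best achievable rate decays only as the inverse square of $\log\kappa$. A randomly weighted geometric median attains it.

**Limitations.** Our lower bounds concern losses that act directly on the output. They do not cover surrogates followed by a decoding step. Theorem 6.1 requires states that are narrower than their separation by a factor of order $\kappa$. In low dimension we determine $\log\kappa^*$ up to constants, but the exponents in Theorems 5.2 and 6.2 do not match. The leading constant for fixed $N\ge4$ also remains open.

**Implications and Future Work.** Within this class, a new loss can reduce hallucination substantially only if its condition number grows at least polynomially with the number of modes. It would be useful to know whether $\kappa^*$ has order exactly $N/\varepsilon$ in the plane.

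---

# Appendix

## A Weighted Medians and Triangles

For distinct points $x_1,\dots,x_n$ and positive weights $W_j$, let

$$\Phi(a)=\sum_jW_j\|a-x_j\|,\qquad u_{ij}=\frac{x_i-x_j}{\|x_i-x_j\|},\qquad m_i=W_i-\Big\|\sum_{j\ne i}W_ju_{ij}\Big\| .$$

We call $m_i$ the *margin* of $x_i$.

**Lemma A.1 (Vertex Test [9, 10]).** We have $\Phi(a)\ge\Phi(x_i)+m_i\|a-x_i\|$ for all $a$. The point $x_i$ minimizes $\Phi$ if and only if $m_i\ge0$. Also, $m_i\ge W_i-\sum_{j\ne i}W_j$.

*Proof.* The function $\Phi$ is convex, and $m_i$ is its smallest directional derivative at $x_i$ over unit directions. The last claim is the triangle inequality. ∎

For three weights put $h=(\log(W_1/W_3),\log(W_2/W_3))$. Let $\mathcal T\subset\mathbb R^2$ be the set of $h$ for which the weights are the sides of a nondegenerate triangle. Let $\phi_i$ be the angle opposite $W_i$.

**Lemma A.2 (Passare [17]).** The map $h\mapsto(\phi_1,\phi_2)$ is an area-preserving diffeomorphism from $\mathcal T$ onto $\{\phi_1,\phi_2>0,\ \phi_1+\phi_2<\pi\}$.

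*Proof.* By the sine rule, the inverse map is $h_i=\log\sin\phi_i-\log\sin\phi_3$, where $\phi_3=\pi-\phi_1-\phi_2$. Its Jacobian is $\sum_{i<j}\cot\phi_i\cot\phi_j=1$. ∎

**Lemma A.3 (Area of the Hallucinating Weights).** Let three distinct points form a possibly degenerate triangle with angles $\theta_i$. The set of $h$ for which no margin is positive has area

$$\tfrac12\Big(\pi^2-\sum_i\theta_i^2\Big)\le\frac{\pi^2}3 .$$

*Proof.* The boundary of $\mathcal T$ is a null set. Outside the closure of $\mathcal T$, one weight exceeds the sum of the others and has positive margin. On $\mathcal T$, the cosine rule gives

$$W_i^2-\|W_ju_{ij}+W_ku_{ik}\|^2=2W_jW_k\big(\cos(\pi-\theta_i)-\cos\phi_i\big). \tag{A.1}$$

Thus $m_i$ has the sign of $\phi_i-(\pi-\theta_i)$. The three regions $\{\phi_i>\pi-\theta_i\}$ are disjoint and have areas $\theta_i^2/2$. Apply Lemma A.2 and use $\sum\theta_i=\pi$. ∎

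Let $\mathcal R=\{h\in\mathcal T:\max_i\phi_i<2\pi/3\}$ and $\mathcal R^+=\mathcal R\cap(0,\infty)^2$. For an equilateral configuration and $h\in\mathcal R$, all margins are negative. The open set $\mathcal R^+$ is the part of $\mathcal R$ where $\phi_3$ is strictly smallest. By symmetry,

$$|\mathcal R^+|=\pi^2/9 . \tag{A.2}$$

## B Proofs of Main Text

### B.1 Proof of Theorem 5.1

Partition $\mathbb R^d$ by a uniformly shifted grid of cubes of diameter $1/2$. Give the cubes i.i.d. weights in $[1,\kappa]$, and let $w(y)$ be the weight of the cube containing $y$. We use the loss $w(y)\|a-y\|$. Distinct modes receive independent weights, and the risk is $\Phi$ with $W_i=p_iw(\mu_i)$.

Say that the loss *fails* if no margin is positive. If it does not fail, Lemma A.1 gives (4.1).

**Part (c).** Take $\log w$ uniform on $[0,\log\kappa]$. With at most two modes, failure has probability zero. With three modes, condition on $w(\mu_3)$. Then $h$ is uniform on a square of side $\log\kappa$, and Lemma A.3 gives the bound.

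**Part (a).** Take $w=((\log b)/E)^{1/\alpha}$, where $E$ is a standard exponential variable conditioned to lie in $[1/b,\log b]$. Then $w\in[1,\kappa]$. Each conditioning event has probability at least $1-\eta/N$. The failure probability is therefore at most $(1-\eta)^{-1}$ times its value for unconditioned exponentials, which we use from now on.

Let $T_1<T_2<\cdots$ be a Poisson process of rate one on $(0,\infty)$. Label its points independently, using label $i$ with probability proportional to $p_i^\alpha$. The first arrivals of the labels are independent exponentials with rates proportional to $p_i^\alpha$.

Put $J_k=T_k^{-1/\alpha}$. Up to a common factor, $(W_i)_i$ has the law of the vector whose $i$-th entry is the largest $J_k$ with label $i$. By Lemma A.1, failure implies the event

$$\mathcal M=\Big\{J_1\le\sum_{k\ge2}J_k\Big\}.$$

The $J_k$ form a Poisson process with intensity $\alpha x^{-\alpha-1}dx$. Their sum $J$ satisfies $\mathbb Ee^{-sJ}=\exp(-\Gamma(1-\alpha)s^\alpha)$. At most one point exceeds the sum of all the others, so the Mecke formula gives

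$$
\begin{aligned}
1-\Pr[\mathcal M]&=\int_0^\infty\Pr[J<x]\,\alpha x^{-\alpha-1}dx=\mathbb EJ^{-\alpha}\\
&=\frac1{\Gamma(\alpha)}\int_0^\infty s^{\alpha-1}e^{-\Gamma(1-\alpha)s^\alpha}ds=\frac1{\Gamma(1+\alpha)\Gamma(1-\alpha)}=\frac{\sin\pi\alpha}{\pi\alpha}.
\end{aligned}
$$

This proves (a). It also shows that $\Pr[\mathcal M]\le\pi^2\alpha^2/6$.

**Part (b).** We find an event of probability about $\pi^2\alpha^2/18$ inside $\mathcal M$ on which the loss does not fail.

Let $V_1,V_2,V_3$ be $J_1,J_2,J_3$ in uniformly random order. Given $T_4$, the first three arrivals in random order are independent and uniform on $(0,T_4)$. Hence $V_i=J_4e^{Y_i/\alpha}$, where the $Y_i$ are independent standard exponentials. They are also independent of $(T_k)_{k\ge4}$ and of the labels attached to $V_1,V_2,V_3$. Let $h$ be the log-ratio vector of $V$, and let $R=\sum_{k\ge4}J_k$.

Fix a small $\tau>0$, and let $\mathcal T_\tau=\{h\in\mathcal T:\min_i\phi_i\ge\tau\}$. This set is compact. Condition on the labels of $V_1,V_2,V_3$, and define $\mathcal S\subset\mathcal T_\tau$ as follows.

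- *The labels are distinct.* Let $\theta_i$ be the angles of the triangle formed by the three modes. Let $\mathcal S$ be the set where $\phi_i\ge\pi-\theta_i+\tau$ for some $i$. By Lemma A.2, $|\mathcal S|\ge\frac12\sum\theta_i^2-O(\tau)\ge\pi^2/6-O(\tau)$. On $\mathcal S$, the right side of (A.1) is at least $2V_jV_k(1-\cos\tau)$. The other modes have total weight at most $R$, so some margin is at least $c_\tau V_3-R$.
- *Two labels coincide.* Let $\mathcal S$ be the set where the $\phi_i$ differ pairwise by at least $\tau$. Then $|\mathcal S|\ge\pi^2/2-O(\tau)$. The mode carrying $J_1$ faces total weight at most $J_2+R$. On $\mathcal S$, its margin is at least $J_1-J_2-R\ge c_\tau V_3-R$.

In both cases $c_\tau>0$ depends only on $\tau$, and the constant in $O(\tau)$ is absolute. Consider the event

$$\mathcal D=\{h\in\mathcal S,\ \ Y_3\ge\sqrt\alpha,\ \ R\le J_4/\alpha\}.$$

We have $\mathcal D\subset\mathcal M$, because $h\in\mathcal T$ implies $J_1<J_2+J_3$. On $\mathcal D$, also $R/V_3\le e^{-1/\sqrt\alpha}/\alpha<c_\tau$ for small $\alpha$, so the loss does not fail.

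For $\alpha\le1/2$,

$$\mathbb E[R/J_4]=1+\frac{\alpha}{1-\alpha}\,\mathbb ET_4\le5 .$$

The last condition in $\mathcal D$ therefore has probability at least $1-5\alpha$, and it is independent of the first two. The density of $(Y_3,h)$ is $\alpha^2e^{-3Y_3-\alpha(h_1+h_2)}$ wherever all the $Y_i$ are positive. For small $\alpha$, this region contains $\{Y_3\ge\sqrt\alpha,\ h\in\mathcal T_\tau\}$. Integrating gives

$$\Pr[\mathcal D]\ge(1-o(1))\,\frac{\alpha^2}3\Big(\frac{\pi^2}6-O(\tau)\Big),$$

uniformly over the mixture and the labels. The failure probability is at most

$$\Pr[\mathcal M]-\Pr[\mathcal D]\le\Big(\frac{\pi^2}9+O(\tau)+o(1)\Big)\alpha^2 .$$

Let $\alpha\to0$ and then $\tau\to0$. ∎

### B.2 Proof of Theorem 5.2

Draw $u$ uniformly from the unit sphere and, independently, $t$ uniformly from $[-\frac12,\frac12]$. Put $\rho(s)=|s|+ts$ and

$$\ell(a,y)=\max\Big\{\|a-y\|,\ \tfrac{2\kappa}3\,\rho(\langle u,a-y\rangle)\Big\}.$$

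This loss is $\kappa$-conditioned.

The numbers $s_j=\langle u,\mu_j\rangle$ are almost surely distinct. Call $i$ *selected* if

$$\Big|t+\sum_{j\ne i}p_j\operatorname{sgn}(s_i-s_j)\Big|<p_i .$$

Given $u$, these conditions define disjoint intervals for $t$, of lengths $2p_i$, that cover $(-1,1)$ up to finitely many points. So almost surely one index is selected, and $\Pr[i\text{ is selected}\mid u]\le2p_i$.

Call $i$ *clear* if $|s_i-s_j|>3\|\mu_i-\mu_j\|/\kappa$ for all $j\ne i$. Suppose that $i$ is selected and clear. Since $\rho(s)\ge|s|/2$, each $\ell(\cdot,\mu_j)$ with $j\ne i$ equals its second term near $\mu_i$. For small $x$,

$$F(\mu_i+x)-F(\mu_i)=p_i\ell(\mu_i+x,\mu_i)+\tfrac{2\kappa}3z\langle u,x\rangle,\qquad z=\sum_{j\ne i}p_j\big(\operatorname{sgn}(s_i-s_j)+t\big).$$

Selection says that $p_i\rho(s)+zs>0$ for $s=\pm1$. Thus there is $\vartheta\in(0,1)$ with $-zs\le\vartheta p_i\rho(s)$ for all $s$. The difference above is then at least $(1-\vartheta)p_i\|x\|$. Convexity extends this bound to all $x$, which gives (4.1).

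For a unit vector $v$, we have the standard estimate $\Pr[|\langle u,v\rangle|\le s]\le s\sqrt d$. The selected index therefore fails to be clear with probability at most

$$\sum_i2p_i\cdot\frac{3N\sqrt d}\kappa=\frac{6N\sqrt d}\kappa .$$

If $d=1$ and $\kappa>3$, every index is clear. ∎

### B.3 Proof of Proposition 5.3

Fix $\omega$ for which (4.1) holds, and let $F_\sigma$ be the risk with Gaussian states. We claim that, almost surely,

$$|F_\sigma(a)-F(a)|\le C'\sigma(1+\|a-\mu_i\|),$$

where $C'$ does not depend on $a$ or $\sigma$.

For the direction loss, this holds because the loss is $\kappa$-Lipschitz in $y$. For the weighted loss, $w$ is almost surely constant within some distance $\rho>0$ of each mode. Hence

$$|\ell(a,y)-\ell(a,\mu_j)|\le\kappa\|y-\mu_j\|+\kappa\|a-\mu_j\|\,\mathbf 1\{\|y-\mu_j\|>\rho\},$$

and Markov's inequality gives the claim.

By (4.1), once $C'\sigma\le m/2$, every minimizer of $F_\sigma$ lies within $4C'\sigma/m$ of $\mu_i$. There $f_i\ge(2\pi\sigma^2)^{-d/2}e^{-8C'^2/m^2}$, which exceeds $\delta$ for small $\sigma$. The reverse Fatou lemma completes the proof. ∎

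### B.4 Proof of Theorem 6.1

We first reduce an arbitrary loss to a weighted median on a regular simplex. We then show that near ties among the largest weights cannot be avoided.

Write $\mu_j=\mu_0+g_j$, where $g,g_1,g_2,\dots$ are independent with law $\mathcal N(0,I/d)$. Take $\mu_0\sim\mathcal N(0,T^2I)$ independently, with $T$ large. We use two facts. First, $\sqrt{2/\pi}\le\mathbb E\|g\|\le1$. Second, by Gaussian concentration [18, Theorem 5.6], an $L$-Lipschitz function $\varphi$ satisfies

$$\Pr[\varphi(g)-\mathbb E\varphi(g)>\zeta]\le e^{-\zeta^2d/(2L^2)} .$$

**Lemma B.1 (Reduction to Weighted Medians).** Let $\Lambda$ be a finite subset of $\operatorname{conv}(e_1,\dots,e_n)$ that contains the vertices. Let $\gamma\in(0,1]$ and $r\le\gamma/(16\kappa)$, and let $T$ be large in terms of $d,\kappa,\gamma$.

Under Assumption 6.1 there is a Borel function $w:\mathbb R^d\to[\frac12,2\kappa]$, depending only on the loss and the law of $\xi$, with the following property. Outside an event of probability at most

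$$4n|\Lambda|\exp\Big(-\frac{\gamma^2d}{1024\kappa^2}\Big),$$

the means are pairwise at least $1$ apart and the following implication holds for all $q\in(0,\infty)^n$.

Put $p_j\propto q_j$, $W_j=q_jw(\mu_j)$ and $S=\sum_jW_j$. If some $\lambda\in\Lambda$ satisfies

$$\sum_jW_j\|\lambda-e_j\|\le\sqrt2\,\big(S-\max_jW_j\big)-\gamma S, \tag{B.1}$$

then every $a$ with $F(a)\le(1+\gamma/3)\min F$ $\delta$-hallucinates.

*Proof.* Put $\zeta=\gamma/16$, so that $\kappa r\le\zeta$. Define

$$\bar\ell(a,y)=\mathbb E\,\ell(a,y+\xi),\qquad\psi_y(t)=\mathbb E\,\bar\ell(y+tg,y),\qquad w(y)=\psi_y(\sqrt2)/\sqrt2 .$$

The function $\bar\ell(\cdot,y)$ is nonnegative, convex and $\kappa$-Lipschitz. Assumption 6.1 gives

$$\tfrac12\le\sqrt{2/\pi}-(r+\tfrac14)/\sqrt2\le w(y)\le2\kappa .$$

The function $\psi_y$ is convex and $\psi_y(0)\le\kappa r$. Therefore

$$\psi_y(t)\le t\,w(y)+\zeta\qquad(0\le t\le\sqrt2). \tag{B.2}$$

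For $\lambda\in\Lambda$ let $a_\lambda=\sum_i\lambda_i\mu_i$. The vector $a_\lambda-\mu_j=\sum_i(\lambda-e_j)_i\,g_i$ has the law of $\|\lambda-e_j\|\,g$, and $\|\lambda-e_j\|\le\sqrt2$. Consider the inequality

$$\big|\bar\ell(a_\lambda,\mu_j)-\psi_{\mu_j}(\|\lambda-e_j\|)\big|\le\zeta . \tag{B.3}$$

This is an event about $(\mu_j,g_1,\dots,g_n)$. If $\mu_j$ were independent of $(g_1,\dots,g_n)$, concentration would bound its failure probability by $2e^{-\zeta^2d/(4\kappa^2)}$.

The total variation distance between $(\mu_j,g_1,\dots,g_n)$ and $(\mu_0,g_1,\dots,g_n)$ equals

$$\mathbb E\,\mathrm{TV}\big(\mathcal N(g_j,T^2I),\,\mathcal N(0,T^2I)\big).$$

It tends to $0$ as $T\to\infty$. So for large $T$, chosen independently of the loss, (B.3) fails with probability at most $3e^{-\zeta^2d/(4\kappa^2)}$.

Also $\mathbb E\|\mu_i-\mu_j\|\ge2/\sqrt\pi>9/8$ for $i\ne j$, so $\Pr[\|\mu_i-\mu_j\|<1]\le e^{-d/256}$. A union bound gives separation and all the inequalities (B.3), with the stated probability.

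Assume that these hold, together with (B.1). Rescale the risk to $F=\sum_jq_j\bar\ell(\cdot,\mu_j)$, and note that $\sum_jq_j\le2S$. If $a$ does not $\delta$-hallucinate, then $\|a-\mu_i\|\le r$ for some $i$. The Lipschitz bound and (B.3) at $e_i$ give

$$F(a)\ge\sqrt2\,\big(S-\max_jW_j\big)-4\zeta S .$$

On the other hand, (B.1)–(B.3) give

$$F(a_\lambda)\le\sqrt2\,\big(S-\max_jW_j\big)-\gamma S+4\zeta S\le\sqrt2\,S .$$

Hence $F(a)\ge F(a_\lambda)+\gamma S/2>(1+\gamma/3)\min F$. ∎

The law of $w(\mu_j)$ can be arbitrary. We smooth it by making the state probabilities random.

**Lemma B.2 (Three-Way Near Ties).** Let $U_j=Y_j+BE_j$ be i.i.d. Here $Y_j$ lies in a fixed interval of length $L$, $B>0$, and $E_j$ is a standard exponential independent of $Y_j$. For compact $\mathcal K\subset(0,\infty)^2$ put

$$\mathcal A=\int_{\mathcal K}e^{-(h_1+h_2)/B}\,dh .$$

Let $P_n$ be the probability that the three largest of $U_1,\dots,U_n$ can be labelled $U_i,U_j,U_k$ so that $(U_i-U_k,\,U_j-U_k)\in\mathcal K$.

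1. Draw $n\in\{3,\dots,N\}$ with probability proportional to $1/n$. For $\nu\in(0,1)$,
$$\mathbb EP_n\ge\mathcal A\,\nu^3\,\Pr[\mathrm{Bin}(N,N^{-\nu})\ge3]\,\Big(\frac{\log N}{L+B\log N}\Big)^2 .$$
2. For every $t>0$, $P_3\ge3\mathcal A(1-e^{-t})^3/(L+Bt)^2$.

*Proof.* Shift so that $Y_j\in[0,L]$. The density of $U_j$ is

$$f(x)=\mathbb E\big[B^{-1}e^{-(x-Y_j)/B}\mathbf 1\{x\ge Y_j\}\big].$$

It satisfies $f(x+s)\ge e^{-s/B}f(x)$ for $s\ge0$. The tail $G(x)=\Pr[U_j>x]$ is positive and absolutely continuous, with $G(0)=1$ and $G(x)\le e^{-(x-L)/B}$.

Choose the index $k$ of the third largest value and the indices $i<j$ of the two largest. These choices give disjoint events, so

$$
\begin{aligned}
P_n&\ge n\binom{n-1}2\int f(x)(1-G(x))^{n-3}\int_{\mathcal K}f(x+h_1)f(x+h_2)\,dh\,dx\\
&\ge\mathcal A\,n\binom{n-1}2\int f^3(1-G)^{n-3}\,dx .
\end{aligned} \tag{B.4}
$$

For the first claim, use $\sum_{n=3}^N1/n\le\log N$ and the waiting-time identity

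$$\sum_{n=3}^N\binom{n-1}2G^3(1-G)^{n-3}=\Pr[\mathrm{Bin}(N,G)\ge3].$$

They give

$$\mathbb EP_n\ge\frac{\mathcal A}{\log N}\int\Big(\frac fG\Big)^3\Pr[\mathrm{Bin}(N,G)\ge3]\,dx .$$

Choose $x_1$ with $G(x_1)=N^{-\nu}$. Then $x_1\le L+B\log N$ and $\int_0^{x_1}f/G=\nu\log N$. Hölder's inequality gives

$$\int_0^{x_1}(f/G)^3\,dx\ge\frac{(\nu\log N)^3}{x_1^2}.$$

Since $G\ge N^{-\nu}$ on $[0,x_1]$, the first claim follows.

For the second claim, take $n=3$ in (B.4) and apply Hölder's inequality on $[0,L+Bt]$. This interval has probability at least $1-e^{-t}$. ∎

*Proof of Theorem 6.1.* Fix a compact set $\mathcal K\subset\mathcal R^+$ and a number $B>0$.

**Test points.** For $h\in\mathcal K$, place the weights $W=(e^{h_1},e^{h_2},1)$ at $e_1,e_2,e_3$. Their weighted median lies in the triangle spanned by these points. By Appendix A, its value is strictly below $\sqrt2(\sum_jW_j-\max_jW_j)$, which is the least value at a vertex.

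By continuity and compactness, there are a finite set $\Lambda_0$ of non-vertex points of the triangle and a number $\gamma\in(0,1]$ such that (B.1) holds, with $n=3$, for every $h\in\mathcal K$ and some $\lambda\in\Lambda_0$. Non-vertex points have norm less than one. After decreasing $\gamma$, we may also assume

$$\sqrt{1+\|\lambda\|^2}\le\sqrt2-\gamma\qquad(\lambda\in\Lambda_0). \tag{B.5}$$

Both $\Lambda_0$ and $\gamma$ depend only on $\mathcal K$.

For $n\le N$, let $\Lambda$ consist of the vertices and the copies of $\Lambda_0$ on all ordered triples of coordinates. Then $|\Lambda|\le(|\Lambda_0|+1)N^3$.

Suppose that the three largest of $W_1,\dots,W_n$, in some order, have log-ratio vector in $\mathcal K$. Place the corresponding $\lambda$ on their coordinates. By (B.5), every other index $j$ has $\|\lambda-e_j\|\le\sqrt2-\gamma$. So (B.1) holds for all $n$ weights.

**The prior.** Draw $n$ as in Lemma B.2. Let $q_j=e^{BE_j}$, where the $E_j$ are independent standard exponentials. Given $\mu_0$, the variables

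$$\log W_j=\log w(\mu_j)+BE_j$$

satisfy the hypotheses of Lemma B.2 with $L=\log4\kappa$. For $c\le\gamma/16$, Lemma B.1 gives

$$\Pr[\mathcal E_c]\ge\mathbb EP_n-4(|\Lambda_0|+1)N^4\,(\kappa N)^{-C\gamma^2/1024}.$$

Since $\kappa N\ge3$, a large $C$ makes the last term smaller than any prescribed positive multiple of $1/\log^2\kappa N$.

**Part (a).** Take $\mathcal K$ to be a fixed disk in $\mathcal R^+$, and take $B=1$ and $\nu=1/2$. The probability $\Pr[\mathrm{Bin}(N,N^{-1/2})\ge3]$ is positive for each $N\ge3$ and tends to $1$, so it has a positive absolute lower bound. Lemma B.2(1) gives the claim.

**Parts (b) and (c).** By (A.2), we can choose $\mathcal K$ and then $B$ so that $\mathcal A$ is arbitrarily close to $\pi^2/9$. For (b), use Lemma B.2(1) with $\nu$ close to $1$, and then take $N$ and $\log\kappa/\log N$ large. For (c), use Lemma B.2(2) with $t$ large, and then take $\kappa$ large.

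**Part (d).** Take instead $n=N$ and $q_j=1$. Let $\Lambda$ consist of the vertices and the centroid. Then $S\ge N/2\ge10\kappa\ge5\max_jW_j$. The centroid is within distance $1$ of every vertex, and $1\le\frac45\sqrt2-\frac18$. So (B.1) always holds with $\gamma=1/8$. For large $C$, the exceptional probability in Lemma B.1 is at most $\tau$. ∎

### B.5 Proof of Theorem 6.2

It suffices to treat $d=2$. By Fubini's theorem, it also suffices to give one random point mixture that works against every deterministic loss. We leave the weights unnormalized.

In both constructions the modes have a joint density. Convex functions are differentiable almost everywhere. So, almost surely, $\ell(\cdot,\mu_j)$ is differentiable at $\mu_i$ whenever $i\ne j$.

**Part (a).** Let $M=\lceil4\pi\kappa\rceil\le14\kappa$. We may assume $N\ge M$, since otherwise the bound is negative. Put $m=\lfloor N/M\rfloor\ge N/(2M)$.

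Near each vertex of a regular $M$-gon, place a cluster of $m$ modes. Draw the modes independently and uniformly from disks that are pairwise at least $1$ apart. Make the polygon so large that directions between modes of different clusters are within angle $1/(4\kappa)$ of the corresponding chord directions. Give each mode of cluster $l$ the weight $t_l/m$, where the $t_l$ are independent and uniform on $(0,1)$.

Condition on the positions, and fix a mode $x$ in cluster $k$. For $l\ne k$ put

$$G_l=\frac1m\sum_{y\in\text{cluster }l}\nabla\ell(x,y).$$

Every line through a vertex of the polygon is within angle $\pi/M\le1/(4\kappa)$ of a chord from that vertex. So for each unit vector $v$, there is a cluster $l\ne k$ whose unit vectors $(x-y)/\|x-y\|$ all lie within $1/(2\kappa)$ of $v$, or all within $1/(2\kappa)$ of $-v$. By (3.1), $|\langle G_l,v\rangle|\ge1/2$.

Apply this once to find $l$ with $\|G_l\|\ge1/2$. Apply it again with $v\perp G_l$ to find $l'$ with $|\det(G_l,G_{l'})|\ge1/4$.

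If $x$ minimizes the risk, then the total gradient of the other terms at $x$ has norm at most $\kappa/m$. Given all the weights except $t_l$ and $t_{l'}$, this confines $t_lG_l+t_{l'}G_{l'}$ to a fixed disk of radius $\kappa/m$. That event has probability at most $4\pi\kappa^2/m^2$. A union bound shows that some mode is a minimizer with probability at most

$$Mm\cdot\frac{4\pi\kappa^2}{m^2}\le\frac{8\pi\kappa^2M^2}N\le\frac{5000\,\kappa^4}N .$$

This proves (a). For (b), we need to know that a typical thin cap of a convex set is short.

**Lemma B.3 (Caps).** Let $K\subset\mathbb R^2$ be a nonempty compact convex set in the disk of radius $\kappa$ about $0$, with support function $h_K$. For $0<\eta\le\kappa$ and a unit vector $v$, let $b(v)$ be the width, perpendicular to $v$, of the cap

$$\{k\in K:\langle k,v\rangle\ge h_K(v)-\eta\}.$$

If $v$ is uniform on the circle, then $\mathbb E\,b(v)\le6\sqrt{\eta\kappa}$.

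*Proof.* Let $\gamma=\sqrt{\eta/\kappa}$ and $v_\pm=v\cos\gamma\pm v^\perp\sin\gamma$. For $k,k'$ in the cap, add the inequalities $\langle k,v_+\rangle\le h_K(v_+)$ and $\langle k',v_-\rangle\le h_K(v_-)$. This gives

$$b(v)\sin\gamma\le h_K(v_+)+h_K(v_-)-2(h_K(v)-\eta)\cos\gamma .$$

The right side has expectation at most $2\kappa(1-\cos\gamma)+2\eta\le3\eta$. Finally, $\sin\gamma\ge\gamma/2$. ∎

**Part (b).** Draw the following independently and uniformly:

- $\mu_1$ from the unit disk;
- $\rho$ from $[1,2]$, and $v$ from the unit circle;
- $z$ from the annulus $8\kappa\le\|z\|\le9\kappa$;
- $(s,t)$ from the rectangle $(0,2\kappa)\times(0,\frac1{4\kappa})$, which has area $1/2$.

The modes are $\mu_1$, $\mu_2=\mu_1+\rho v$ and $\mu_3=\mu_1+z$, with weights $1,s,t$. The mode $\mu_3$ is never a minimizer, because

$$F(\mu_2)\le2\kappa+\tfrac14(\|z\|+2)<\|z\|\le F(\mu_3).$$

Put $\eta=10^{-5}\kappa^{-7}$ and $D(s,t)=(F(\mu_2)-F(\mu_1))/\rho$. For fixed $t$, the function $D$ is affine in $s$, with slope in $[-\kappa,-1]$ and $D(0,t)\in[\frac34,\kappa+\frac14]$. The strip

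$$\Sigma=\{(s,t):0<D(s,t)<\eta\}$$

therefore has area at least $\eta/(4\kappa^2)$ inside the rectangle. On $\Sigma$, the mode $\mu_2$ is not a minimizer either.

It remains to exclude $\mu_1$ on part of $\Sigma$. Condition on $\mu_1,\rho,z$. Let $K$ be the subdifferential of $\ell(\cdot,\mu_1)$ at $\mu_1$, and let $g_j=\nabla\ell(\mu_1,\mu_j)$ for $j=2,3$. Neither $K$ nor $g_3$ depends on $v$, and $\|g_3\|\ge1$.

Call $v$ *good* if it is within angle $1/(2\kappa)$ of a unit vector perpendicular to $g_3$. This has probability $1/(\pi\kappa)$. By (3.1), $\langle g_2,-v\rangle\ge1$ and $\|g_2\|\le\kappa$. So a good $v$ gives $|\det(g_2,g_3)|\ge1/2$.

Suppose that $(s,t)\in\Sigma$ and $\mu_1$ is a minimizer. Then $k=-sg_2-tg_3$ lies in $K$. The directional derivative of $F$ at $\mu_1$ along $v$ equals $h_K(v)-\langle k,v\rangle$. By convexity it is at most $D<\eta$. So $k$ lies in the cap of Lemma B.3, which has area at most $\eta\,b(v)$. For good $v$, such pairs $(s,t)$ therefore occupy area at most $2\eta\,b(v)$.

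It follows that no mode is a minimizer with probability at least

$$2\,\mathbb E\Big[\mathbf 1\{v\text{ good}\}\Big(\frac\eta{4\kappa^2}-2\eta\,b(v)\Big)\Big]\ge2\eta\Big(\frac1{4\pi\kappa^3}-12\sqrt{\eta\kappa}\Big)\ge10^{-7}\kappa^{-10}.\qquad∎$$

### B.6 Proofs of Theorems 7.1 and 7.2

Apply Theorem 6.1 with $\xi=0$ and $\delta<1$. On $\mathcal E_c$, the target is a point mixture and no minimizer is a mode. By Fubini's theorem, each bound in Theorem 6.1 is therefore a lower bound on $H$.

*Proof of Theorem 7.1.* Take $\eta=1/2$ in Theorem 5.1(a). Then $b\log b\le N^4$, so in every dimension

$$H(N,d,\kappa)\le\frac{16\pi^2}3\Big(\frac{\log N}{\log\kappa}\Big)^2\qquad(\kappa>N^4). \tag{B.6}$$

For $\kappa\le N^4$ we have $\log N/\log\kappa N\ge1/5$, and the trivial bound $H\le1$ suffices. Theorem 6.1(a) gives the matching lower bound.

When $N\to\infty$, take $\eta=1/\log N$, so that $\alpha\sim\log N/\log\kappa$. Claim (a) follows from Theorems 5.1(b) and 6.1(b). Claim (b) follows from Theorems 5.1(c) and 6.1(c). Claim (c) follows from Theorems 5.1(a) and 6.1(d). ∎

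*Proof of Theorem 7.2.* By (B.6) and Theorem 5.2,

$$\kappa^*\le\min\big\{N^{8/\sqrt\varepsilon},\ 6N\sqrt d/\varepsilon\big\}.$$

This gives the upper bound.

Conversely, suppose that $H(N,d,\kappa)\le\varepsilon\le1/2$. Theorem 6.2 gives $N\le10^4\kappa^4$ and $1/\varepsilon\le10^7\kappa^{10}$. There are two cases.

- If $d\ge C\kappa^2\log\kappa N$, then Theorem 6.1(a) gives $\log\kappa\ge(\sqrt{c/\varepsilon}-1)\log N$.
- Otherwise $d\le C'\kappa^3$, and hence $Nd/\varepsilon\le C''\kappa^{17}$.

For a sufficiently small absolute $\varepsilon_0$, the first case gives $\log\kappa\ge\frac12\sqrt{c/\varepsilon}\,\log N$, and the second gives $\log\kappa\ge\frac1{34}\log(Nd/\varepsilon)$. ∎
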